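# Local limits of quantum Gibbs models are conditionally Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the form of every local asymptotic limit of a finite-range quantum Gibbs model, in any dimension and at any positive temperature, without assuming translation invariance, decay of correlations or uniqueness of the phase. The limit is always a classical experiment followed by a quantum Gaussian shift whose spectrum is part of the classical outcome, and convergence holds in Le Cam distance. We deduce a thermodynamic criterion for quantum local asymptotic normality, and we show that at almost every parameter with a nonsingular limit the optimal estimation risk is a Holevo bound averaged over the phases.

## 1. Introduction

Imagine a single specimen of $n$ interacting quantum spins in thermal equilibrium, whose Hamiltonian contains unknown coupling constants $\theta$. Any measurement on the whole specimen is allowed. The spins need not be even approximately independent: the specimen may be critical, disordered, or in a mixture of phases. Which statistical problem does it present as $n\to\infty$, and how accurately can $\theta$ be found? We address these questions through the quantum likelihood ratio of Yamagata, Fujiwara and Gill [28].

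It helps to begin with classical spins. A Gibbs model is then an exponential family, and in a local parameter $h$ its log-likelihood ratio is
$$h\cdot F^{(n)}-\psi_n(h),$$
where $\psi_n$ is a recentred log-partition function. If $\psi_n\to\psi$ near the origin, the continuity theorem for Laplace transforms shows that the local models converge to the exponential family with cumulant function $\psi$. The limit is Gaussian exactly when $\psi$ is quadratic. Mixing conditions [16, 25] serve to verify this last property, but the reduction itself needs none.

No such argument is available for quantum spins. The observables conjugate to $\theta$ commute neither with each other nor with the state, and the partition function does not determine the limit.

Quantum local asymptotic normality (QLAN) in trace norm was established for independent copies by Guţă and Kahn [12, 19], and a weak form by Guţă and Jenčová [11]. It has been extended to irreducible quantum Markov chains; see [9]. The formulation in [28] expands the likelihood ratio and makes sense for arbitrary sequences of models. Fujiwara and Yamagata [5, 6] developed it into a representation theorem, under the hypothesis that the scores extend to a suitable finite Gaussian family (D-extendibility).

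For lattice systems, there are central limit theorems under decay of correlations [3, 10] and Cramér–Rao bounds for Hamiltonian parameters [7]. It is also known that the quantum part of thermal fluctuations stays short-ranged at phase transitions [22]. These results do not identify the statistical experiment at a critical point or at phase coexistence.

Our aim is a quantum counterpart of the classical reduction that holds for all finite-range models. We show that all non-Gaussian behaviour is carried by a classical variable, given which the quantum part is exactly Gaussian. Gaussianity comes from the equilibrium (KMS) condition, used as a Stein identity. This idea has an ancestor in Gaudin's proof of Wick's theorem for free particles [8]. The proof also uses the filter of quantum belief propagation [13], the link between Fisher information and susceptibility [14], Uhlmann's parallel transport [27] and the universal recovery map [18].

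Section 2 states the limit theorem and its consequences for QLAN. Section 3 treats optimal estimation, an example with coexisting phases, and the case of an unknown reference point. Proofs are in Appendix A.

Some limitations should be stated. In this generality limits exist only along subsequences, and we do not determine the classical factor of any particular critical model. We obtain no rates of convergence, and our measurements are not claimed to be computationally efficient.

## 2. Main results

### 2.1. Local Gibbs models

Let $\Lambda_n\subset\mathbb Z^\nu$ have $n$ points, each carrying a finite dimensional Hilbert space. Let each of $H,V_1,\dots,V_d$ have the form $\sum_{x\in\Lambda_n}A_x$, where $A_x$ is Hermitian, acts within distance $r_0$ of $x$, and has norm at most $c_0$. The constants $r_0,c_0$ do not depend on $n$. Nothing else relates different values of $n$, so disorder and boundary terms are allowed. Absorbing the temperature, put
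$$\rho^{(n)}_\theta=\frac{e^{-H+\theta\cdot V}}{\operatorname{Tr}e^{-H+\theta\cdot V}},\qquad\theta\in\mathbb R^d .$$

Fix $\theta_0$ and real $d\times d$ matrices $\delta_n$. Write $\rho=\rho^{(n)}_{\theta_0}$, $\rho(A)=\operatorname{Tr}\rho A$ and $F=\delta_n^{\top}(V-\rho(V))$. The local model is
$$\rho_h:=\rho^{(n)}_{\theta_0+\delta_nh}=\exp\bigl(\log\rho+h\cdot F-\psi_n(h)\bigr).$$
The normalising constant $\psi_n(h)$ equals the relative entropy $D(\rho\|\rho_h)$.

**Definition 2.1.** The scale $\delta_n$ is *admissible* on an open convex set $\mathcal U\ni0$ if $\|\delta_n\|=O(n^{-1/2})$ and $\sup_n\psi_n(h)<\infty$ for each $h\in\mathcal U$.

This does not restrict the model. For example, the largest scalar $\delta_n\le n^{-1/2}$ for which $\psi_n\le1$ on the unit ball is admissible there.

Let $\mathcal T$ be the space of $\mathbb R^d$-valued measures on $\mathbb R$ with finite absolute moments of all orders. For $f\in\mathcal T$, put $\hat f(\omega)=\int e^{i\omega t}f(dt)$ and
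$$F(t)=\rho^{-it}F\rho^{it},\qquad X_n(f)=\int F(t)\cdot f(dt),\qquad W_n(f)=e^{iX_n(f)}.$$
We use the functions
$$w(\omega)=\frac\omega2\coth\frac\omega2,\qquad b(\omega)=w(\omega)+\frac\omega2,\qquad\kappa(t)=\frac2\pi\log\coth\frac{\pi|t|}2,$$
for which $w\ge1$, $b>0$ and $\hat\kappa=1/w$. Define
$$L_h=\int\kappa(t)\,h\cdot F(t)\,dt,\qquad\Gamma_h=i\int\kappa(t)\int_0^t[h\cdot F(u),h\cdot F]\,du\,dt.$$
The operator $L_h$ is the symmetric logarithmic derivative in direction $h$. Finally, $R_h$ is the positive operator with $\rho_h=R_h\rho R_h$. Thus $2\log R_h$ is the quantum log-likelihood ratio of [28].

### 2.2. Conditionally Gaussian models

A *spectrum* is a measure $\mu$ on $\mathbb R$, with positive semidefinite $d\times d$ values and finite moments of all orders, such that $\mu(-B)=\overline{\mu(B)}$. Put
$$Q_\mu=\mu(\mathbb R),\qquad J_\mu=\int w^{-1}d\mu,\qquad\langle f,g\rangle_\mu=\int b(\omega)f(\omega)^*\mu(d\omega)g(\omega).$$
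Let $\mathcal K_\mu\subset L^2(b\mu)$ be the closed real subspace of functions with $f(-\omega)=\overline{f(\omega)}$. On the symmetric Fock space over $L^2(b\mu)$, with vacuum $\Omega$, let $X(f)=a(f)+a^*(f)$. For $f,g\in\mathcal K_\mu$,
$$[X(f),X(g)]=i\sigma_\mu(f,g),\qquad i\sigma_\mu(f,g):=\int\omega\,f^*\mu(d\omega)g.$$
Let $\mathcal M_\mu$ be the von Neumann algebra generated by $e^{iX(f)}$, $f\in\mathcal K_\mu$.

**Definition 2.2.** The *quantum Gaussian shift with spectrum* $\mu$ consists of the states $\phi^\mu_h$ on $\mathcal M_\mu$ given by the unit vectors $\Omega^\mu_h=\exp(\frac12X(h/w)-\frac14h^\top J_\mu h)\Omega$. Equivalently,
$$\phi_h^\mu(e^{iX(f)})=\exp\Bigl(i\int h^\top\mu(d\omega)f(\omega)-\tfrac12\|f\|_\mu^2\Bigr).$$

This is a family of displaced thermal oscillators, possibly with a continuum of frequencies. An atom $A$ of $\mu$ at zero contributes the classical shift $N(Ah,A)$.

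**Definition 2.3.** Let $P$ be a probability law of a pair $(z,\mu)$, where $z\in\mathbb R^d$ and $\mu$ is a spectrum with $\mu(\{0\})=0$. Suppose that
$$e^{\psi(h)}=\int e^{h\cdot z+\frac12h^\top Q_\mu h}\,dP\tag{2.1}$$
is finite on $\mathcal U$. The *conditionally Gaussian model* with law $P$ is
$$\Phi_h=\int^\oplus\phi^\mu_h\,dP_h,\qquad dP_h=e^{h\cdot z+\frac12h^\top Q_\mu h-\psi(h)}dP,$$
on $\mathcal N=\int^\oplus\mathcal M_\mu\,dP$. For $f\in\mathcal T$, put $W(f)=e^{i\hat f(0)\cdot z}e^{iX(\hat f)}\in\mathcal N$.

In words, one observes $(z,\mu)\sim P_h$ and then receives a quantum system in the state $\phi^\mu_h$. The variable $z$ records the fluctuations that do not move under the dynamics. The spectrum $\mu$ records the linear response of the phase in which the specimen is found.

### 2.3. The limit theorem

Fix an even $\gamma\in C_c^\infty(\mathbb R)$ with $1_{[-1,1]}\le\gamma\le1$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. A channel is the predual of a normal unital completely positive map.

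**Theorem 2.4.** *Let $\delta_n$ be admissible on $\mathcal U$. Every subsequence has a further subsequence along which, for some conditionally Gaussian model, $\psi_n\to\psi$ on $\mathcal U$ and the following hold.*

*(i) For $h\in\mathcal U$ and $f_1,\dots,f_k\in\mathcal T$,*
$$\rho_h\bigl(W_n(f_1)\cdots W_n(f_k)\bigr)\to\Phi_h\bigl(W(f_1)\cdots W(f_k)\bigr).$$

*(ii) For $h\in\mathcal U$,*
$$\lim_{M\to\infty}\limsup_n\bigl\|\bigl(R_h-e^{\Gamma_h/4-\psi(h)/2}\,\gamma(L_h/M)\,e^{L_h/2}\bigr)\rho^{1/2}\bigr\|_2=0.$$

*(iii) There are channels $T_n,T_n'$ such that, uniformly on compact subsets of $\mathcal U$,*
$$\|T_n(\rho_h)-\Phi_h\|\to0,\qquad\|T_n'(\Phi_h)-\rho_h\|_1\to0.$$

Part (ii) is the precise form of the expansion $2\log R_h\approx L_h+\frac12\Gamma_h-\psi(h)$. Part (iii) contains a representation theorem and its converse. Every measurement on the specimen is matched, up to vanishing total variation, by a measurement on the limit model, and conversely.

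The law $P$ is determined by (i). If it does not depend on the subsequence, we say that *the local limit exists*. The conclusions then hold along the whole sequence.

At a phase transition, the relevant scale may be finer than $n^{-1/2}$. Such enhanced precision is a purely classical matter.

**Corollary 2.5.** *If $\sqrt n\,\delta_n\to0$ and $\psi_n$ has a finite limit $\psi$ on $\mathcal U$, the local limit exists and is the classical exponential family with cumulant function $\psi$.*

### 2.4. Normality and mixed normality

We use QLAN in the form given in [5, 6]. With $\delta_n=n^{-1/2}I$, it requires
$$R_h=\exp\tfrac12\bigl(h\cdot\Delta-\tfrac12h^\top Jh+o_D\bigr)-o_{L^2}.$$
Here $\Delta$ converges in law under $\rho$ to a quantum Gaussian state $N(0,J)$ with $\operatorname{Re}J>0$, and $\|o_{L^2}\rho^{1/2}\|_2\to0$. Adding real multiples of $o_D$ to $h\cdot\Delta$ does not change the limits of its quasi-characteristic functions at real arguments.

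Call the model *translation invariant* if the $\Lambda_n$ are cubes and each of $H,V_j$ is the sum of all translates within $\Lambda_n$ of a fixed local operator. We then write $V_j=\sum_xv_{j,x}$.

**Corollary 2.6.** *Let the model be translation invariant, with a unique translation invariant equilibrium state $\varphi$ at $\theta_0$. The point $\theta_0$ may be critical.*

*(a) If $\sqrt n\,\delta_n\to B$ and $\psi_n$ has a finite limit $\psi$ on $\mathcal U$, the local limit exists. Its spectrum is deterministic, with*
$$\int e^{-i\omega t}\omega\,\mu(d\omega)=B^\top\Bigl(\sum_x\varphi([v_{j,0}(t),v_{k,x}])\Bigr)_{jk}B,$$
*where $v(t)$ is the infinite-volume evolution. The limit is the tensor product of $\{\phi_h^\mu\}$ and the classical exponential family with cumulant function $\psi(h)-\frac12h^\top Q_\mu h$.*

*(b) Suppose $n^{-1/2}I$ is admissible on $\mathbb R^d$. Then the model is QLAN at $\theta_0$ if and only if $\psi_n(h)\to\frac12h^\top Kh$ for all $h$, with some $K>0$.*

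**Remark 2.7.** For translation invariant chains, and at high temperature in any dimension, $\psi_n$ converges to a quadratic form. Indeed, $\nabla^2\psi_n(h)$ is the $\kappa$-average of the symmetrised time-dependent covariance of $F$ in the state $\rho_h$. Expand it over pairs of sites. Uniform clustering [20, 21] and the Lieb–Robinson bound give a summable majorant, and the bulk terms converge because the KMS state is unique [2, Section 6.2].

When phases coexist, the right notion is the following.

**Definition 2.8.** A conditionally Gaussian model on $\mathbb R^d$ is *mixed normal* if, for a fixed matrix $K$, the conditional law of $z$ given $\mu$ under $P$ is $N(0,K-Q_\mu)$.

In that case the law of $\mu$ does not depend on $h$. Given $\mu$, the model is the Gaussian shift with spectrum
$$\mu^K=\mu+(K-Q_\mu)\delta_0,$$
where $\delta_0$ is the unit mass at zero frequency.

**Theorem 2.9.** *For an arbitrary model, let $\Theta_0$ be a Borel set of parameters at which $n^{-1/2}I$ is admissible on $\mathbb R^d$ and the local limit exists. Then the limit is mixed normal at Lebesgue almost every point of $\Theta_0$.*

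## 3. Applications to quantum statistics

### 3.1. The phase-averaged Holevo bound

Fix a real weight matrix $G>0$ and put $|x|_G^2=x^\top Gx$. The Holevo bound [15] of the Gaussian shift with spectrum $\mu$ is
$$C_\mu(G)=\inf\Bigl\{\operatorname{Tr}G\Sigma:\ \Sigma\text{ real},\ \Sigma\ge(\langle f_j,f_k\rangle_\mu)_{jk},\ f_j\in\mathcal K_\mu,\ \int\mu(d\omega)f_j=e_j\Bigr\}.$$
The local minimax risk of the specimen, over all measurements with outcome $\hat h$, is
$$\mathcal R_n(\theta,r)=\inf_{\hat h}\sup_{|h|\le r}\mathbb E_{\theta+h/\sqrt n}\min\{|\hat h-h|_G^2,r\}.$$

**Theorem 3.1.** *Suppose the local limit at $\theta$, on the scale $n^{-1/2}I$, is mixed normal with $K>0$. Then*
$$\lim_{r\to\infty}\lim_{n\to\infty}\mathcal R_n(\theta,r)=\overline C_\theta(G):=\int C_{\mu^K}(G)\,dP<\infty.$$

Thus the optimal risk is determined by the static susceptibility $K$ and the linear response of the phases. The condition $K>0$ is automatic, for instance, on qubit lattices when the $V_j$ are sums of translates of inequivalent nontrivial Pauli strings [17].

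### 3.2. Application to a ferromagnet

**Example 3.2.** On squares in $\mathbb Z^2$, take $H=-\beta\sum_{x\sim y}\sigma^3_x\sigma^3_y$ with $\beta$ large. Let $V_j=\sum_x\sigma^j_x$ for $j=1,2$, and take $\theta_0=0$ and $\delta_n=n^{-1/2}I$. The Golden–Thompson inequality gives $\psi_n(h)\le n\log\cosh(|h|/\sqrt n)$, so the scale is admissible.

By the Peierls argument, spatial averages converge in law to their values in the plus or minus phase, each with probability $\frac12$. Flipping the spin $s_0$ costs energy $\omega(s)=2\beta s_0\sum_{y\sim0}s_y$. Define $\mu_\pm$ by
$$b\,\mu_\pm=\mathbb E_\pm\left[\begin{pmatrix}1&is_0\\-is_0&1\end{pmatrix}\delta_{\omega(s)}\right].$$
The random spectrum is the part of $\mu_+$ or $\mu_-$ away from zero.

For any function $Y$ of the magnetisation, $\rho(Ye^{iu\cdot F})=\rho(Y)\cos^n(|u|/\sqrt n)$. Hence $z$ is conditionally $N(0,\mu_\pm(\{0\}))$, and the limit is mixed normal with $\mu^K=\mu_\pm$. The two spectra differ, since $[F_1,F_2]$ tends to $\pm2im$, where $m$ is the spontaneous magnetisation.

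If we add the longitudinal field as a third parameter on the scale $1/n$, then $z_3=\pm m$. The classical variable is now non-Gaussian, and the law of $\mu$ depends on $h$. So the generality of Definition 2.3 is needed.

### 3.3. Estimation with an unknown reference point

The measurements behind Theorem 3.1 depend on $\theta$. For independent copies, one spends a few copies on a preliminary estimate [28, 29]. In a strongly correlated specimen, measuring one part may alter the rest. We use a weak measurement of the whole specimen instead.

**Theorem 3.3.** *Let $\Theta_0$ be as in Theorem 2.9. There is one sequence of estimators $\hat\theta_n$ such that, for almost every $\theta\in\Theta_0$ with $K>0$ and for every $r$,*
$$\limsup_n\sup_{|h|\le r}\mathbb E_{\theta+h/\sqrt n}\min\bigl\{|\sqrt n(\hat\theta_n-\theta)-h|^2_G,\,r\bigr\}\le\overline C_\theta(G).$$

## 4. Concluding remarks

At positive temperature, locality and equilibrium together force the quantum part of every local limit to be Gaussian. Criticality and phase coexistence affect only the classical law $P$.

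Several questions remain. We do not know whether a translation invariant model has a local limit at almost every parameter. Our proof uses the KMS condition throughout and says nothing about quantum critical points at zero temperature. It would also be useful to attain the risk in Theorem 3.3 by an efficient circuit.

## Appendix A. Proofs

Operator estimates are in operator norm unless another norm is indicated. We write $X(f)$ for $X_n(f)$ when no confusion can arise. Put $H_h=H-(\theta_0+\delta_nh)\cdot V$ and $\tau^h_t(A)=e^{itH_h}Ae^{-itH_h}$. In an eigenbasis of the relevant $H_h$, let $E_a$ be the energies, $p_a$ the Gibbs weights, and $\omega=E_b-E_a$. Then
$$p_a-p_b=(p_a+p_b)\tanh(\omega/2).\tag{A.1}$$

### A.1. Locality

Define
$$|A|_k=\inf\sum_{r\ge0}(1+r)^k\max_x\|A_{x,r}\|,$$
where the infimum is over decompositions $A=\sum_{x\in\Lambda_n}\sum_rA_{x,r}$ with $A_{x,r}$ acting in the ball $B(x,r)$. Then
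$$\|A\|\le n|A|_0,\qquad|[A,B]|_k\le c_k|A|_{k+\nu}|B|_{k+\nu},\qquad|\tau^h_tA|_k\le c_k(1+|t|)^{k+1}|A|_{k+\nu}.\tag{A.2}$$
For the second bound, $[A_{x,r},B_{y,s}]$ vanishes unless $|x-y|\le r+s$, and otherwise acts in $B(x,r+2s)$. The third follows by telescoping the Lieb–Robinson bound [24]. That bound says that if $A$ acts in $B(x,r)$, then $\tau^h_tA$ is within $\|A\|\min\{2,c(1+r)^\nu e^{v|t|-m}\}$ of an operator acting in $B(x,r+m)$.

We have $|H_h|_k=O(1)$ and $|X(f)|_k=O(n^{-1/2})$. Call a sequence $Y$ *macroscopic* if $|Y|_k=O(1/n)$ for all $k$. Both $\Gamma_h$ and
$$S(f,g):=-i[X(f),X(g)]$$
are macroscopic. For macroscopic $Y,Y'$, (A.2) gives
$$\|Y\|=O(1),\quad\|[Y,X(f)]\|=O(n^{-1/2}),\quad\|[Y,Y']\|+\|[Y,[H_h,Y]]\|=O(n^{-1}).\tag{A.3}$$
All constants grow at most polynomially in any time arguments.

Taylor's formula now gives $e^{iuX(f)}X(g)e^{-iuX(f)}=X(g)-uS(f,g)+O(n^{-1/2})$ for $|u|\le1$. Consequently, up to errors $O(n^{-1/2})$,
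$$\begin{aligned}W_n(f)W_n(g)&\approx W_n(f+g)e^{-iS(f,g)/2},\\ [W_n(f),X(g)]&\approx-S(f,g)W_n(f),\\ \tfrac d{ds}W_n(f+sk)&\approx\tfrac i2\{X(k),W_n(f+sk)\}.\end{aligned}\tag{A.4}$$
The first line follows by differentiating $W_n(-s(f+g))W_n(sf)W_n(sg)$ in $s$. The third follows from Duhamel's formula.

Macroscopic observables are almost conserved. For Hermitian $Y$,
$$\rho_h([Y,[H_h,Y]])=\sum_{a,b}(p_a+p_b)\,\omega\tanh(\omega/2)\,|Y_{ba}|^2.$$
Since $|e^{i\omega t}-1|^2\le c(1+t^2)\,\omega\tanh(\omega/2)$, (A.3) yields
$$\|(\tau^h_tY-Y)\rho_h^{1/2}\|_2\le c(1+|t|)n^{-1/2}\tag{A.5}$$
for macroscopic $Y$.

### A.2. Spectral measures and the KMS identity

The inequality $|\operatorname{Tr}e^{A+iB}|\le\operatorname{Tr}e^A$, for Hermitian $A,B$, shows that the entire functions $e^{\psi_n}$ are locally uniformly bounded on $\mathcal U+i\mathbb R^d$. By Montel's theorem, we may pass to a subsequence along which $\psi_n\to\psi$ with all derivatives, locally uniformly on $\mathcal U$. The limit $\psi$ is real analytic.

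Define the spectrum
$$(\mu_n)_{jk}=\sum_{a,b}\frac{p_a-p_b}{\omega}(F_j)_{ab}(F_k)_{ba}\,\delta_\omega,$$
where the quotient means $p_a$ when $\omega=0$. Direct computation gives
$$\mu_n(\mathbb R)=\nabla^2\psi_n(0),\quad\rho(X(f)X(g))=\langle\hat f,\hat g\rangle_{\mu_n},\quad\rho([F_j(t),F_k])=\int e^{-i\omega t}\omega\,d(\mu_n)_{jk}.$$
Every $t$-derivative of the last expression at $0$ is bounded in $n$, by (A.2). So each moment of $\mu_n$ is bounded in $n$. The same argument applies with $\rho_h$ in place of $\rho$. In particular, the variance of $F$ under $\rho_h$ is bounded, locally uniformly in $h$.

Pass to a subsequence with $\mu_n\to\mu_\infty$ weakly. Then
$$\|X(f)\rho^{1/2}\|_2\to\|f\|_*:=\|\hat f\|_{\mu_\infty}.$$

For a real Schwartz function $g$, define $\mathcal Dg$ by $\widehat{\mathcal Dg}=2i\tanh(\omega/2)\hat g$. By (A.1), $i[X(g),\rho]=\frac12\{X(\mathcal Dg),\rho\}$. Hence, for every operator $B$,
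$$i\rho([B,X(g)])=\tfrac12\rho(\{X(\mathcal Dg),B\}).\tag{A.6}$$

### A.3. The random spectrum

Let $\mathcal C$ be the unital $*$-algebra of sequences generated by the integrals of $[F_j(t),F_k(t')]$ against measures on $\mathbb R^2$ with all moments finite. By (A.3), every $Y\in\mathcal C$ is bounded and satisfies $\|[Y,X(f)]\|\to0$.

Modulo sequences tending to zero in norm, the closure of $\mathcal C$ is a separable commutative $C^*$-algebra. Along a subsequence, $\rho$ converges to a state on it, that is, to a probability measure $\Pi$ on its characters. Each $Y\in\mathcal C$ thereby becomes a bounded random variable, again written $Y$, with $\rho(Y)\to\mathbb EY$.

The commutators $[F_j(t),F_k(t')]$ become a continuous, polynomially bounded random kernel $\chi_{jk}(t,t')$, which determines the character. We denote the random variable of $S(f,g)$ by $\sigma(f,g)$.

**Lemma A.1.** *Almost surely, $\chi(t,t')=\int e^{-i\omega(t-t')}\omega\,\mu(d\omega)$ for a spectrum $\mu$ with no atom at zero. Moreover, $\mathbb E\mu$ is the restriction of $\mu_\infty$ to $\mathbb R\setminus\{0\}$.*

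*Proof.* By (A.5) and continuity, $\chi$ almost surely depends only on $t-t'$. Write $\chi(t,0)=\int e^{-i\omega t}\lambda(d\omega)$ with a tempered distribution $\lambda$, so that $i\sigma(f,g)=\int\hat f^*\lambda\hat g$. The kernel is imaginary and antisymmetric. Hence $\lambda$ is Hermitian and $\lambda(-\omega)=-\overline{\lambda(\omega)}$.

Take $B=YX(f)$ in (A.6), with $Y\in\mathcal C$ Hermitian. The commutators of $Y$ with the $X$'s contribute $o(1)$, because $\|X(\cdot)\rho^{1/2}\|_2$ is bounded. Thus
$$-\mathbb E[Y\sigma(f,g)]=\lim_n\operatorname{Re}\rho\bigl(X(\mathcal Dg)\,Y\,X(f)\bigr).\tag{A.7}$$
If $f=\mathcal Dg$ and $Y$ is the square of a Hermitian element, the right side is nonnegative. Using a countable dense set of $g$, we conclude that almost surely
$$-\sigma(\mathcal Dg,g)=\int2\tanh(\omega/2)\,\hat g^*\lambda\hat g\ge0\quad\text{for all }g.$$
The two half-lines contribute equally, and $\hat g$ can be any test function on $(0,\infty)$. Therefore $\mu:=\lambda/\omega$ is a positive matrix measure on $\mathbb R\setminus\{0\}$. Since $\mathbb E\lambda=\omega\mu_\infty$, its mean is as stated. In particular, its moments are almost surely finite.

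It remains to show that $\lambda_0=\lambda-\omega\mu$, which is supported at zero, vanishes. Let $f,g$ be Schwartz functions and put $\hat g_\epsilon=\gamma(\omega/\epsilon)\hat g$. Then $\|\mathcal Dg_\epsilon\|_*=O(\epsilon)$, so (A.7) gives $\mathbb E[Y\int\hat f^*\lambda\hat g_\epsilon]=O(\epsilon)$. The same bound holds with $\omega\mu$ in place of $\lambda$. But $\int\hat f^*\lambda_0\hat g_\epsilon=\int\hat f^*\lambda_0\hat g$ for every $\epsilon$. This random variable is therefore orthogonal to every $Y$, and so is zero. ∎

From now on we regard $\Pi$ as the law of $\mu$. We record two consequences of the lemma:
$$\sigma(f,g)=-\operatorname{Re}\langle\hat f,\widehat{\mathcal Dg}\rangle_\mu,\qquad\Gamma_h=h^\top(Q_\mu-J_\mu)h\quad\text{as random variables.}\tag{A.8}$$

### A.4. A conditional central limit theorem

**Lemma A.2.** *Along a subsequence, there is a law $P$ of $(z,\mu)$ with marginal $\Pi$ such that, for $Y\in\mathcal C$ and $f\in\mathcal T$,*
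$$\rho(YW_n(f))\to\int Y\,e^{i\hat f(0)\cdot z-\frac12\|\hat f\|_\mu^2}\,dP.$$

*Proof.* The third line of (A.4) and the Cauchy–Schwarz inequality give
$$\limsup_n|\rho(YW_n(f+k))-\rho(YW_n(f))|\le\|Y\|_{L^2(\Pi)}\|k\|_*.$$
The seminorm $\|\cdot\|_*$ is separable. A diagonal argument therefore yields $\zeta_f\in L^2(\Pi)$ with
$$\rho(YW_n(f))\to\mathbb E[Y\zeta_f],\qquad\|\zeta_f\|_{L^2}\le1,\qquad\|\zeta_{f+k}-\zeta_f\|_{L^2}\le\|k\|_*.$$

Let $k=\mathcal Dg$. Apply (A.6) with $B=YW_n(f+sk)$ and use (A.4). Uniformly for $0\le s\le1$,
$$\tfrac d{ds}\rho(YW_n(f+sk))=\rho\bigl(YS(f+sk,g)W_n(f+sk)\bigr)+o(1).$$
Integrate in $s$, pass to the limit and use (A.8). This gives an equation in $L^2(\Pi)$ with a bounded coefficient:
$$\tfrac d{ds}\zeta_{f+sk}=-\operatorname{Re}\langle\hat f+s\hat k,\hat k\rangle_\mu\,\zeta_{f+sk}.$$
Hence $e^{\|\hat f\|_\mu^2/2}\zeta_f$ is almost surely unchanged when $k$ is added to $f$.

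This extends to every $k\in\mathcal T$ with $\hat k(0)=0$. To see it, multiply $\hat k$ by even cutoffs in $C_c^\infty(\mathbb R\setminus\{0\})$ increasing to one. The resulting functions lie in the range of $\mathcal D$, and they converge to $k$ in $\|\cdot\|_*$ and in every $\|\cdot\|_\mu$. Therefore
$$\zeta_f=\zeta^0_{\hat f(0)}\,e^{-\frac12\|\hat f\|_\mu^2}$$
for certain random variables $\zeta^0_u$, $u\in\mathbb R^d$.

Define $f_{\epsilon,u}$ by $\hat f_{\epsilon,u}=\gamma(\omega/\epsilon)u$. Since $\mu(\{0\})=0$, we have $\|\hat f_{\epsilon,u}\|_\mu\to0$ as $\epsilon\to0$. By Fatou's lemma and dominated convergence, $\zeta_{f_{\epsilon,u}}\to\zeta^0_u$ in $L^2$. So $u\mapsto\zeta_u^0$ is Lipschitz in $L^2$.

Now use $\rho(A^*A)\ge0$ for $A=\sum_aY_aW_n(f_{\epsilon,u_a})$. Letting $n\to\infty$ and then $\epsilon\to0$ gives
$$\sum_{a,b}\mathbb E\bigl[\overline{Y_a}Y_b\,\zeta^0_{u_b-u_a}\bigr]\ge0.$$
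By approximation, this holds for all bounded measurable $Y_a$. By Bochner's theorem, for each Borel set $B$ of spectra, $u\mapsto\mathbb E[1_B\zeta_u^0]$ is the Fourier transform of a positive measure of mass $\Pi(B)$. These measures are countably additive in $B$. As the spaces are standard Borel, they define the joint law $P$. ∎

By (A.3) and (A.4), the lemma gives convergence of $\rho$ on every product of operators $W_n(f)$ and elements of $\mathcal C$. Exponentials of elements of $\mathcal C$ may be included by polynomial approximation. So may $C_c^\infty$ functions of $X(f)$, by Fourier inversion.

### A.5. Proof of Theorem 2.4(i) and (ii)

Fix $h\in\mathcal U$. Write $F_h=h\cdot F$, $L=L_h$ and $\Gamma=\Gamma_h$.

*Step 1: the score along a ray.* By (A.1) and $\hat\kappa=1/w$,
$$\tfrac d{ds}\rho_{sh}=\tfrac12\{L(s),\rho_{sh}\},\qquad L(s)=\int\kappa(t)\tau_t^{sh}(F_h)\,dt-\tfrac d{ds}\psi_n(sh).$$
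Since $w\ge1$, we also have $\rho_{sh}(L(s)^2)\le h^\top\nabla^2\psi_n(sh)h=O(1)$ for $0\le s\le1$. Duhamel's formula reads
$$\tau^{sh}_t(F_h)-\tau^0_t(F_h)=is\int_0^t\tau^{sh}_{t-u}\bigl([F_h(u),F_h]\bigr)\,du.$$
Thus $L(s)-L$ is bounded in norm. Applying (A.5) in the state $\rho_{sh}$ gives
$$L(s)=L+s\Gamma-\tfrac d{ds}\psi_n(sh)+e(s),\qquad\|e(s)\rho_{sh}^{1/2}\|_2=O(n^{-1/2}).\tag{A.9}$$

*Step 2: parallel transport.* Solve $\xi'(s)=\frac12L(s)\xi(s)$ with $\xi(0)=\rho^{1/2}$. Then $\xi(s)\xi(s)^*=\rho_{sh}$, since both sides solve the same linear equation. In particular, $\|B\xi(s)\|_2=\|B\rho_{sh}^{1/2}\|_2$ for every $B$.

Put $\eta(s)=e^{-s^2\Gamma/4+\psi_n(sh)/2}\xi(s)$. By (A.9) and $\|[\Gamma,L]\|=O(n^{-1/2})$,
$$\|\eta'(s)-\tfrac12L\eta(s)\|_2=O(n^{-1/2}).$$
For fixed $M$, it follows that $\gamma(L/M)\eta(1)=\gamma(L/M)e^{L/2}\rho^{1/2}+o(1)$ in $\|\cdot\|_2$.

Step 1 also gives $\|L\eta(1)\|_2=O(1)$, whence $\|(1-\gamma(L/M))\eta(1)\|_2\le c/M$. With $\xi=\xi(1)$ and $A_M=e^{\Gamma/4-\psi(h)/2}\gamma(L/M)e^{L/2}$, we obtain
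$$\limsup_n\|\xi-A_M\rho^{1/2}\|_2\le c/M.\tag{A.10}$$

*Step 3: the limit under $\rho_h$.* In the limit, $L$ corresponds to $h\cdot z+X(h/w)$. Its law in the vacuum, given $(z,\mu)$, is $N(h\cdot z,h^\top J_\mu h)$. Let $A_M^\infty\in\mathcal N$ correspond to $A_M$, and let $\Omega$ also denote the field of vacuum vectors.

Since $\|\xi\|_2=1$, Lemma A.2 and (A.10) show that $\|A_M^\infty\Omega\|\to1$ as $M\to\infty$. By (A.8), Fatou's lemma and dominated convergence, this is precisely identity (2.1). Moreover,
$$A_M^\infty\Omega\to(dP_h/dP)^{1/2}\,\Omega_h^\mu,$$
and this vector represents $\Phi_h$.

Let $B$ be a product of operators $W_n(f)$ and elements of $\mathcal C$. By (A.10), $\rho_h(B)=\operatorname{Tr}\xi^*B\xi$ is within $O(1/M)+o(1)$ of $\rho(A_M^*BA_M)$. Letting $n\to\infty$ and then $M\to\infty$ proves (i). It also proves
$$\rho_h(Y)\to\int Y\,dP_h\qquad(Y\in\mathcal C).\tag{A.11}$$

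*Step 4: the likelihood ratio.* For fixed $M$, the operator $A_M$ is within $o(1)$ of the positive operator $e^{-\Gamma/8}A_Me^{\Gamma/8}$. So (A.10) implies
$$\|\rho^{1/2}\xi\|_1-\operatorname{Re}\operatorname{Tr}\rho^{1/2}\xi\to0.$$
Since $\xi\xi^*=R_h\rho R_h$, we can write $\xi=R_h\rho^{1/2}U$ with $U$ unitary. The displayed difference then equals $\frac12\|R_h^{1/2}\rho^{1/2}(1-U)\|_2^2$.

Let $p$ be the spectral projection $1_{\{R_h>N\}}$, with $N>1$. Then
$$\|R_h\rho^{1/2}-\xi\|_2\le\sqrt N\,\|R_h^{1/2}\rho^{1/2}(1-U)\|_2+2\rho_h(p)^{1/2}.$$
From $\rho(R_h^2)=1$ we get $\rho(p)\le N^{-2}$. Monotonicity of relative entropy gives
$$\rho_h(p)\le\frac{D(\rho_h\|\rho)+\log2}{2\log N},$$
and $D(\rho_h\|\rho)=h\cdot\nabla\psi_n(h)-\psi_n(h)$ is bounded. Hence $\|R_h\rho^{1/2}-\xi\|_2\to0$. Together with (A.10), this proves (ii). ∎

### A.6. Proof of Theorem 2.4(iii)

We use three published facts. "Map" means normal unital completely positive map.

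1. Relative entropy on a von Neumann algebra is jointly lower semicontinuous and decreases under maps [26, Chapter 5].
2. A von Neumann algebra $\mathcal N$ generated by an amenable group of unitaries is injective, hence semidiscrete [4]. Thus, for finitely many normal states $\Phi$ and any $\epsilon>0$, there are maps $\beta:\mathcal N\to M_k(\mathbb C)$ and $\alpha:M_k(\mathbb C)\to\mathcal N$ with $\|\Phi\alpha\beta-\Phi\|<\epsilon$.
3. For a map $\alpha$ between matrix algebras and a faithful state $\rho$, there is a map $\alpha^\sharp$, depending only on $\alpha$ and $\rho$, such that for all states $\rho'$,
$$\tfrac14\|\rho'\alpha\alpha^\sharp-\rho'\|_1^2\le D(\rho'\|\rho)-D(\rho'\alpha\|\rho\alpha).$$
This is [18, Theorem 2.1 and Remark 2.2] combined with the Fuchs–van de Graaf inequality.

*Step 1: the limit loses no relative entropy.* We claim that
$$D(\Phi_h\|\Phi_0)\ge h\cdot\nabla\psi(h)-\psi(h)=\lim_nD(\rho_h\|\rho).\tag{A.12}$$

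Let $I_1,\dots,I_l$ be disjoint intervals with compact closures in $(0,\infty)$, and put $B_j=I_j\cup(-I_j)$. For the even measure $m=h^\top\mu h$, put $q_j=m(B_j)$ and $s_j=\int_{B_j}|\omega|\,dm$. When $q_j>0$, the observables
$$x_j=s_j^{-1/2}X(h1_{B_j}),\qquad y_j=s_j^{-1/2}X(i\operatorname{sgn}(\omega)h1_{B_j})$$
satisfy $[x_j,y_j]=i$. Different pairs are independent.

Under $\phi_0^\mu$, the observables $x_j,y_j$ have zero symmetrised covariance. Their common variance is $s_j^{-1}\int_{B_j}w\,dm=\frac12\coth(\omega_j/2)$ for some $\omega_j\in\overline{I_j}$. Their state is therefore proportional to $e^{-\omega_j(x_j^2+y_j^2)/2}$. Under $\phi_h^\mu$, the mean of $x_j$ is shifted by $q_js_j^{-1/2}$ and that of $y_j$ is unchanged. The relative entropy of this pair is
$$\frac{\omega_jq_j^2}{2s_j}\ge\frac{q_j}2\cdot\frac{\inf I_j}{\sup I_j}.$$

Restrict $\Phi_h$ and $\Phi_0$ to the algebra generated by $L^\infty(P)$ and these pairs, and use the chain rule for classical–quantum states. Refining the intervals and exhausting $(0,\infty)$, we obtain
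$$D(\Phi_h\|\Phi_0)\ge D(P_h\|P)+\tfrac12\int h^\top Q_\mu h\,dP_h=\int(h\cdot z+h^\top Q_\mu h)\,dP_h-\psi(h).$$
By (2.1), the last integral is $\frac d{ds}\psi(sh)$ at $s=1$. This proves (A.12).

*Step 2: channels to the limit.* The operators $W(f)$ generate $\mathcal N$. Indeed, their group commutators $e^{-i\sigma(f,g)}$ generate $L^\infty(\Pi)$, the operators $W(f_{\epsilon,u})$ converge strongly to $e^{iu\cdot z}$, and the functions $\hat f$ are dense in each $\mathcal K_\mu$. The group they generate is nilpotent, so Fact 2 applies.

Fix a finite set of values of $h$ containing $0$. Choose $\alpha,\beta$ for the corresponding states $\Phi_h$ and a given $\epsilon$. Factor the Choi matrix as $(\alpha(e_{ij}))_{ij}=a^*a$ in $M_k(\mathcal N)$. By Kaplansky's theorem, $a$ is a bounded strong-$*$ limit of matrices $q(W)$ of polynomials in the $W(f)$.

The matrix $q(W_n)^*q(W_n)$ is the Choi matrix of a completely positive, not necessarily unital, $\alpha_n'$. Put $B_n=\alpha_n'(1)$. By (i), for any $\epsilon'>0$ we can choose $q$ so that, for large $n$ and all the chosen $h$,
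$$\|\rho_h\alpha_n'-\Phi_h\alpha\|<\epsilon',\qquad\rho_h((B_n-1)^2)<\epsilon'^2.$$

To restore unitality, put $C_n=\max(B_n,1)^{-1/2}$ and
$$\alpha_n(x)=C_n\alpha_n'(x)C_n+k^{-1}(\operatorname{Tr}x)(1-C_nB_nC_n).$$
Both $B_n^{1/2}(1-C_n)$ and $1-C_nB_nC_n$ are functions of $B_n$ lying between $0$ and $|B_n-1|$. The Cauchy–Schwarz inequality therefore gives $\|\rho_h\alpha_n-\rho_h\alpha_n'\|=O(\epsilon')$. Taking $\epsilon'$ small, we have for large $n$
$$\|\rho_h\alpha_n-\Phi_h\alpha\|<\epsilon,\qquad\|\rho_h\alpha_n\beta-\Phi_h\|<2\epsilon.\tag{A.13}$$

*Step 3: channels from the limit.* Given $t>0$, take $\epsilon<t$ sufficiently small. Fact 1, (A.12) and (A.13) then give, for large $n$,
$$D(\rho_h\alpha_n\|\rho\alpha_n)\ge D(\rho_h\alpha_n\beta\|\rho\alpha_n\beta)\ge D(\rho_h\|\rho)-t.$$
By Fact 3 and (A.13), $\|\Phi_h\alpha\alpha_n^\sharp-\rho_h\|_1\le t+2\sqrt t$. This proves (iii) on finite sets.

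By Pinsker's inequality and the bound on $\nabla^2\psi_n$, the maps $h\mapsto\rho_h$ are Lipschitz on compact sets, uniformly in $n$. By (A.13), so is $h\mapsto\Phi_h$. Finite nets and a diagonal choice of channels complete the proof. ∎

### A.7. Proofs of the corollaries and of Theorem 2.9

*Proof of Corollary 2.5.* By (A.2), $\|[F_j(t),F_k]\|=O(n\|\delta_n\|^2)\to0$. So $\mu=0$ almost surely, and (2.1) determines the law of $z$. ∎

*Proof of Corollary 2.6.* (a) Every limit point of the spatially averaged Gibbs states is a tangent functional to the pressure, and so equals $\varphi$. Being the unique equilibrium state, $\varphi$ is ergodic [2, Section 6.2].

Let $A$ be a local observable with $\varphi(A)=0$, and let $\bar A_n$ be its average over $\Lambda_n$. Up to $o(1)$, $\bar A_n$ is an average of translates of $\bar A_m$, for any fixed $m$. Operator convexity of the square gives $\limsup_n\rho(\bar A_n^2)\le\varphi(\bar A_m^2)$. The right side tends to zero as $m\to\infty$, by ergodicity.

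By the Lieb–Robinson bound, $[F_j(t),F_k]$ is approximated in norm by spatial averages of local operators. Hence $\chi$ is deterministic and has the stated value. Now (2.1) determines the law of $z$, and the product form follows.

(b) Along a convergent subsequence, put $c(h)=\psi(h)-\frac12h^\top(Q_\mu-J_\mu)h$. By (2.1), the limit $\ell_h$ in law of $L_h$ satisfies $\mathbb Ee^{\ell_h}=e^{c(h)}$. By (A.8), the approximant of $R_h$ in Theorem 2.4(ii) may be replaced by $\gamma(L_h/M)e^{(L_h-c(h))/2}$.

Suppose $\psi_n(h)\to\frac12h^\top Kh$ with $K>0$. Then $z\sim N(0,K-Q_\mu)$. The observables $\Delta_j=L_{e_j}$ converge jointly to a quantum Gaussian state with $\operatorname{Re}J=K-Q_\mu+J_\mu$. This matrix is positive definite, because $J_\mu$ and $Q_\mu$ have the same kernel.

Since $e^{\ell_h}$ is integrable, we may also use the approximant $\exp\frac12(L_h\gamma(L_h/M)-c(h))$. Let $M=M_n\to\infty$ slowly. The remainder $L_h(\gamma(L_h/M_n)-1)$ commutes with $L_h$ and vanishes with probability tending to one. It is therefore $o_D$, and the model is QLAN.

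Conversely, QLAN and $\rho(R_h^2)=1$ imply $\rho(R_h)\to e^{-h^\top Jh/8}$. Theorem 2.4(ii) gives the limit $e^{c(h/2)-c(h)/2}$. The function $c$ is analytic and $\nabla c(0)=0$, so comparing Taylor coefficients yields $c(h)=\frac12h^\top Jh$. Every subsequential limit of $\psi_n$ is thus $\frac12h^\top Kh$, with $K=\operatorname{Re}J+Q_\mu-J_\mu>0$. ∎

*Proof of Theorem 2.9.* We use a device of Bahadur [1] and Le Cam [23]. If measurable functions $g_n$ converge to $g$ on $\Theta_0$, then $g_n(\theta+h/\sqrt n)\to g(\theta)$ locally in measure on $\Theta_0$. This follows from the continuity of translation in measure.

First take $g_n(\theta)=\nabla^2\psi_{n,\theta}(0)$, where the subscript $\theta$ indicates the reference point. Then $g_n(\theta+h/\sqrt n)=\nabla^2\psi_{n,\theta}(h)$. So for almost every $\theta$, we have $\nabla^2\psi_\theta(h)=\nabla^2\psi_\theta(0)=:K$ for all rational $h$. Hence $\psi_\theta(h)=\frac12h^\top Kh$.

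Next take $g_n(\theta)=\rho^{(n)}_\theta(Y_\theta)$, where $Y_\theta$ is a monomial in the commutators $[F_j(t),F_k(t')]$ at rational times, formed with reference point $\theta$. By Duhamel's formula and (A.2), $Y_\theta$ is locally Lipschitz in $\theta$, uniformly in $n$. With (A.11), this gives $\int Y\,dP_h=\int Y\,dP$ for almost every $\theta$, all such $Y$ and all rational $h$. Therefore
$$\mathbb E[e^{h\cdot z}\mid\mu]=e^{\frac12h^\top(K-Q_\mu)h},$$
which is mixed normality. ∎

### A.8. Proofs of Theorems 3.1 and 3.3

*Proof of Theorem 3.1.* By Theorem 2.4(iii), $\mathcal R_n(\theta,r)$ converges to the corresponding risk of the limit model. This risk increases with $r$; call its limit $\mathcal R$. The constant functions $f_j=K^{-1}e_j$ and Lemma A.1 show that $\overline C_\theta(G)<\infty$.

*Upper bound.* Given $\mu$, take $(f_j),\Sigma$ feasible for $C_{\mu^K}(G)$. Adjoin a centred Gaussian ancilla $X'$ with two-point matrix $\Sigma-(\langle f_j,f_k\rangle)$. The observables $X(f_j)+X'_j$ commute and have joint law $N(h,\Sigma)$.

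A nearly optimal choice can be made measurably in $\mu$. Use rational $\Sigma$ and tuples $f$ from a countable dense set of test functions, multiplied by $(\int\mu^Kf)^{-1}$. Hence $\mathcal R\le\overline C_\theta(G)$.

*Lower bound.* Regard nearly minimax measurements as positive unital maps from $C(\mathbb R^d\cup\{\infty\})$ to $\mathcal N$, and take a pointwise ultraweak cluster point as $r\to\infty$. By monotone convergence, it defines an $\mathbb R^d$-valued estimator with $\mathbb E_h|\hat h-h|_G^2\le\mathcal R$ for every $h$.

Disintegrate this estimator over $\mu$. For an integer $s$, let $\mathcal B_s(\mu)$ be its conditional risk averaged over $h\sim N(0,s^2I)$. Then $\mathbb E\mathcal B_s\le\mathcal R$. By Fatou's lemma, it suffices to prove
$$\liminf_{s\to\infty}\mathcal B_s(\mu)\ge C_{\mu^K}(G)\tag{A.14}$$
whenever all the $\mathcal B_s(\mu)$ are finite.

Parameter shifts are implemented by Weyl unitaries on Fock space. Form a new estimator as follows: draw $u\sim N(0,s^2I)$, shift the state by $u$, measure, and subtract $u$. Its second-moment matrix $\Sigma$ at $h=0$ satisfies $\operatorname{Tr}G\Sigma=\mathcal B_s$. Its second moments are bounded near $h=0$, because $\mathcal B_{s+1}<\infty$. Differentiating the Gaussian density shows that the derivative of its mean at $0$ is $I+O(\mathcal B_s^{1/2}/s)$.

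Let $\mathsf M$ be the operator-valued measure of the new estimator. Put $y_j=\int x_j\,\mathsf M(dx)\Omega$, and let $f_j$ be the one-particle component of $y_j$. Naimark's dilation gives
$$\Sigma\ge(\langle y_j,y_k\rangle)\ge(\langle f_j,f_k\rangle).$$
The vector $y_j$ is a limit of vectors $A\Omega$, with $A$ a Hermitian combination of the generators $e^{iX(f)}$. Hence $f_j\in\mathcal K_{\mu^K}$.

At $h=0$, the derivative $\partial_k\Omega_h$ is the one-particle vector $e_k/(2w)$. Since the second moments are locally bounded, the $k$th derivative of the $j$th mean is
$$2\operatorname{Re}\langle\partial_k\Omega_h,y_j\rangle=\int e_k^\top\mu^K(d\omega)f_j.$$
So the matrix $N=\int\mu^K(f_1,\dots,f_d)$ equals $I+O(\mathcal B_s^{1/2}/s)$. Along any sequence $s\to\infty$ on which $\mathcal B_s$ is bounded, $N\to I$. The tuple $(f_j)N^{-1}$ and the matrix $N^{-\top}\Sigma N^{-1}$ are then feasible, which proves (A.14). ∎

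*Proof of Theorem 3.3.* Consider the points of $\Theta_0$ at which the limit is mixed normal with $K_\theta>0$. For fixed $r$, we have $\lim_n\mathcal R_n(\theta,r)\le\overline C_\theta(G)$, and $\nabla\psi_{n,\theta}(h)\to K_\theta h$ uniformly on $|h|\le r$.

Apply Egorov's theorem and the Borel–Cantelli lemma with a probability measure equivalent to Lebesgue measure. They give one sequence $r_n\to\infty$ such that, for almost every such $\theta$ and all large $n$,
$$\mathcal R_n(\theta,r_n)\le\overline C_\theta(G)+\frac1{r_n},\qquad\sup_{|h|\le r_n}|\nabla\psi_{n,\theta}(h)-K_\theta h|\le1.\tag{A.15}$$
Fix such a $\theta$, and let the true state be $\rho_h$ with $|h|\le r$.

*First stage.* Let $g_n$ be the density of $N(0,r_n)$. For $j=1,\dots,d$ in turn, perform the measurement with Kraus operators $g_n(y_j-V_j/\sqrt n)^{1/2}$. With $m_j=\rho_h(V_j)/\sqrt n$,
$$\int\bigl\|\bigl(g_n(y-V_j/\sqrt n)^{1/2}-g_n(y-m_j)^{1/2}\bigr)\rho_h^{1/2}\bigr\|_2^2\,dy\le\frac{\operatorname{Var}_{\rho_h}(F_j)}{4r_n}\to0.$$
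The errors of the $d$ measurements add. So the joint state of the outcome and the specimen is within $o(1)$ in trace norm of $N(m,r_nI)\otimes\rho_h$. As the loss is bounded by $r$, we may compute with this product state.

Let $\tilde\theta$ minimise $|y-\rho^{(n)}_{\theta'}(V)/\sqrt n|$ over $\theta'\in n^{-1}\mathbb Z^d\cap[-n,n]^d$, and put $\tilde h=\sqrt n(\tilde\theta-\theta)$. Comparison with a grid point nearest to $\theta$ gives $|\nabla\psi_{n,\theta}(\tilde h)|=O_P(r_n^{1/2})$. On the other hand, (A.15) and convexity along rays give
$$|\nabla\psi_{n,\theta}(\tilde h)|\ge\lambda_{\min}(K_\theta)\min(|\tilde h|,r_n)-1.$$
Hence $|\tilde h|=O_P(r_n^{1/2})$.

*Second stage.* Apply an estimator that is minimax, to within $1/n$, on the ball of radius $r_n/(2\sqrt n)$ about $\tilde\theta$, for the rescaled loss truncated at $r_n$. With probability tending to one, this ball contains the true parameter and lies in the ball of radius $r_n/\sqrt n$ about $\theta$. The conditional risk is then at most $\mathcal R_n(\theta,r_n)+1/n$.

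Neither stage uses $\theta$, and all estimates are uniform in $|h|\le r$. The theorem follows from (A.15). ∎

## References

[1] Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35** 1545–1552.

[2] Bratteli, O. and Robinson, D. W. (1997). *Operator Algebras and Quantum Statistical Mechanics 2*, 2nd ed. Springer.

[3] Cramer, M., Brandão, F. G. S. L., Guţă, M., Alhambra, Á. M. and Scandi, M. (2026). A Berry–Esseen bound for quantum lattice systems. arXiv:2605.03829.

[4] Connes, A. (1976). Classification of injective factors. *Ann. of Math.* **104** 73–115. For general algebras, see Takesaki, M. (2003), *Theory of Operator Algebras III*, Chapter XV. Springer.

[5] Fujiwara, A. and Yamagata, K. (2020). Noncommutative Lebesgue decomposition and contiguity with applications in quantum statistics. *Bernoulli* **26**.

[6] Fujiwara, A. and Yamagata, K. (2023). Efficiency of estimators for locally asymptotically normal quantum statistical models. *Ann. Statist.* **51**. arXiv:2209.00832.

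[7] García-Pintos, L. P., Bharti, K., Bringewatt, J., Dehghani, H., Ehrenberg, A., Yunger Halpern, N. and Gorshkov, A. V. (2024). Estimation of Hamiltonian parameters from thermal states. arXiv:2401.10343.

[8] Gaudin, M. (1960). Une démonstration simplifiée du théorème de Wick en mécanique statistique. *Nuclear Phys.* **15** 89–91.

[9] Girotti, F., Kiukas, J. and Guţă, M. (2026). Asymptotic statistical theory of irreducible quantum Markov chains. arXiv:2603.20761.

[10] Goderis, D., Verbeure, A. and Vets, P. (1990). Dynamics of fluctuations for quantum lattice systems. *Comm. Math. Phys.* **128** 533–549.

[11] Guţă, M. and Jenčová, A. (2007). Local asymptotic normality in quantum statistics. *Comm. Math. Phys.* **276** 341–379.

[12] Guţă, M. and Kahn, J. (2006). Local asymptotic normality for qubit states. *Phys. Rev. A* **73** 052108.

[13] Hastings, M. B. (2007). Quantum belief propagation: An algorithm for thermal quantum systems. *Phys. Rev. B* **76** 201102.

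[14] Hauke, P., Heyl, M., Tagliacozzo, L. and Zoller, P. (2016). Measuring multipartite entanglement through dynamic susceptibilities. *Nature Phys.* **12** 778–782.

[15] Holevo, A. (2011). *Probabilistic and Statistical Aspects of Quantum Theory*, 2nd ed. Edizioni della Normale.

[16] Janžura, M. (1997). Asymptotic results in parameter estimation for Gibbs random fields. *Kybernetika* **33** 133–159.

[17] Ji, Z. and Wang, W. Volume-independent strong convexity of quantum log-partition functions. arXiv:2612.44463.

[18] Junge, M., Renner, R., Sutter, D., Wilde, M. M. and Winter, A. (2018). Universal recovery maps and approximate sufficiency of quantum relative entropy. *Ann. Henri Poincaré* **19** 2955–2978.

[19] Kahn, J. and Guţă, M. (2009). Local asymptotic normality for finite dimensional quantum systems. *Comm. Math. Phys.* **289** 597–652.

[20] Kimura, Y. and Kuwahara, T. (2024). Clustering theorem in 1D long-range interacting systems at arbitrary temperatures. arXiv:2403.11431.

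[21] Kliesch, M., Gogolin, C., Kastoryano, M. J., Riera, A. and Eisert, J. (2014). Locality of temperature. *Phys. Rev. X* **4** 031019.

[22] Kuwahara, T. and Saito, K. (2022). Exponential clustering of bipartite quantum entanglement at arbitrary temperatures. *Phys. Rev. X* **12** 021022.

[23] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

[24] Lieb, E. H. and Robinson, D. W. (1972). The finite group velocity of quantum spin systems. *Comm. Math. Phys.* **28** 251–257. For local approximation, see Nachtergaele, B., Sims, R. and Young, A. (2019), *J. Math. Phys.* **60** 061101.

[25] Mase, S. (1984). Locally asymptotic normality of Gibbs models on a lattice. *Adv. in Appl. Probab.* **16** 585–602.

[26] Ohya, M. and Petz, D. (1993). *Quantum Entropy and Its Use*. Springer.

[27] Uhlmann, A. (1986). Parallel transport and "quantum holonomy" along density operators. *Rep. Math. Phys.* **24** 229–240.

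[28] Yamagata, K., Fujiwara, A. and Gill, R. D. (2013). Quantum local asymptotic normality based on a new quantum likelihood ratio. *Ann. Statist.* **41** 2197–2217.

[29] Yang, Y., Chiribella, G. and Hayashi, M. (2019). Attaining the ultimate precision limit in quantum state estimation. *Comm. Math. Phys.* **368** 223–293.
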